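\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of uniqueness of mean-variance equilibrium strategies with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of T.~Wang's uniqueness theorem for open-loop equilibrium strategies in the dynamic mean-variance problem. The market is generated by one Brownian motion, with bounded random coefficients and nondegenerate volatility. The difference of two equilibria satisfies one scalar equation, which we treat by an integrating factor and a sign argument. No Riccati equation is solved and no BMO theory is used. The proof applies under Wang's hypotheses, where, as in the original proof, the given feedback law is an equilibrium for every initial wealth. It needs none of those hypotheses if the risk aversion is constant or the risk-free rate is deterministic. A separate example shows that uniqueness can fail with a nonnegative random rate, state-dependent risk aversion and zero initial wealth.
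\end{abstract}

\noindent\textbf{Keywords.} mean-variance portfolio selection, time inconsistency, open-loop equilibrium, uniqueness, random risk-free rate.

\medskip
\noindent\textbf{AMS subject classification.} 91G10, 93E20, 60H10.

\section{Introduction}

An investor who applies Markowitz's criterion at every date will generally want to abandon the plan made earlier. A standard response is to look for an equilibrium, that is, a strategy which cannot be improved to first order by a deviation over a short period. Such a notion predicts the investor's behaviour only if the equilibrium is unique.

The problem belongs to time-inconsistent linear quadratic control. There, open-loop equilibria were introduced by Hu, Jin and Zhou \cite{HJZ12}, who characterized them and proved the first uniqueness results in \cite{HJZ17}. For control constraints and mean-field dynamics, see \cite{HHL} and \cite{WangLQ}.

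For portfolio selection, closed-loop equilibria were found in \cite{BC} with constant risk aversion and in \cite{BMZ} with state-dependent risk aversion. Open-loop equilibria exist and are unique when the risk-free rate is deterministic \cite{HJZ12,HJZ17}. For a random rate and constant risk aversion, Wei and Wang \cite{WW} proved existence. Wang \cite[Theorem 4.1]{Wang} then proved a uniqueness theorem which covers both constant risk aversion with a random rate and state-dependent risk aversion with a deterministic rate. Its proof uses a flow of adjoint backward stochastic differential equations (BSDEs), represents the flow through two systems of five BSDEs, and applies twice a uniqueness theorem for BSDEs with BMO coefficients \cite{BrC}. Like the proof in \cite{HJZ17}, it compares an arbitrary equilibrium with one built from a Riccati system. We know of no other proof of this theorem.

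In this paper we compare two arbitrary equilibria directly. We prove uniqueness under a single condition on the market, (H) in Section 4, which holds trivially in both settings above. A few lines show that the hypotheses of \cite{Wang} imply (H), and this gives Wang's theorem (Theorem \ref{thm:wang}). As in the original proof, the feedback law in those hypotheses is understood to be an equilibrium for every initial wealth.

The argument has three steps. First, the equilibrium condition is written as one scalar equation for a weighted conditional mean of the terminal wealth. Second, for a difference of two equilibria, the weighted and the ordinary conditional means coincide. The coefficient in the equation for their gap may be unbounded, but it is \emph{bounded below}, so an integrating factor suffices. Third, a difference of two equilibrium wealth processes cannot change sign, so it vanishes if it starts at zero. The tools are It\^o's formula, martingale representation, Girsanov's theorem and Lebesgue's differentiation theorem. The ideas taken from earlier work are identified in Remarks \ref{rem:foc} and \ref{rem:credit}.

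Section 2 describes the model and Section 3 derives the necessary condition. Section 4 proves uniqueness and ends with a counterexample, on which the proof does not depend. Section 5 concludes.

\section{Notation and the model}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ and let $\F=\{\mathcal F_t\}$ be its augmented filtration. (This choice of filtration is implicit in \cite{Wang}, where it is needed to solve the BSDEs.) We write $\E_t$ and $\Var_t$ for conditional mean and variance given $\mathcal F_t$. The space $L^2_\F$ consists of the progressively measurable $u$ with $\E\int_0^Tu^2ds<\infty$. Martingales are taken continuous, $K$ is a constant that may change from line to line, and time arguments are often omitted.

The market has a bond with rate $r$ and a stock with expected return rate $b$ and volatility $\sigma$. We assume throughout:

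\medskip
(H0) The processes $r,b,\sigma$ are bounded and progressively measurable, and $\sigma^2\ge\delta$ for a constant $\delta>0$.
\medskip

Put $\beta=b-r$ and $\theta=\beta/\sigma$. A \emph{strategy} is a process $u\in L^2_\F$, the amount held in the stock. Its \emph{wealth process} solves
\begin{equation}\label{wealth}
dX=rX\,dt+\sigma u\,(dW+\theta\,dt),\qquad X(0)=x\in\R,
\end{equation}
and satisfies $\E\sup_t X(t)^2<\infty$. The cost at time $t$ is
\[
J(u;t,X(t))=\Var_t[X(T)]-[\gamma_1+\gamma_2X(t)]\,\E_t[X(T)],
\]
where $\gamma_1,\gamma_2\ge0$ are constants. We do not need the restriction $\gamma_1\gamma_2=0$ of \cite{Wang}.

\begin{definition}\label{def:eq}
A strategy $u$ is an \emph{open-loop equilibrium} for $x$ if, for every $t\in[0,T)$ and every square integrable $\mathcal F_t$-measurable $v$,
\begin{equation}\label{eq}
\liminf_{\e\downarrow0}\frac{J(u+vI_{[t,t+\e]};t,X(t))-J(u;t,X(t))}{\e}\ge0\quad\text{a.s.}
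\end{equation}
\end{definition}

The uniqueness proof uses \eqref{eq} only for constant $v$ and along deterministic sequences $\e_n\downarrow0$.

\begin{definition}\label{def:op}
Given progressively measurable $\Theta,\varphi$ with square integrable paths, let $X^x$ solve \eqref{wealth} with the feedback $u^x=\Theta X^x+\varphi$. We call $(\Theta,\varphi)$ an \emph{open-loop equilibrium operator} if, for every $x\in\R$, $u^x$ belongs to $L^2_\F$ and is an open-loop equilibrium for $x$.
\end{definition}

\section{A necessary condition for equilibrium strategies}

In this section we express the first-order condition through conditional means of the terminal wealth. Define
\[
A(t)=e^{\int_0^tr\,ds},\qquad N(t)=\E_t[A(T)],\qquad dN=\nu N\,dW,\qquad \lambda=\theta+\nu,\qquad k=\gamma_2/2 .
\]
Both $A$ and $N$ lie between positive constants, so martingale representation gives $\nu\in L^2_\F$. If $r$ is deterministic, then $\nu=0$. To a wealth process $X$ we attach
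\[
m(t)=\E_t[X(T)],\qquad M(t)=\E_t[A(T)X(T)],\qquad Y=\frac MN,\qquad c=m+kX+\frac{\gamma_1}2 .
\]
Thus $m$ is the ordinary conditional mean of $X(T)$, and $Y$ is its conditional mean with weight $A(T)$. Write $dM=\mu\,dW$ and set
\[
f=\sigma A^{-1}(\mu+\theta M),\qquad g=\sigma A^{-1}\lambda N .
\]
Both $f$ and $g$ belong to $L^2_\F$.

\begin{lemma}\label{lem:exp}
For any strategy $u$, any $t,v$ as in Definition \ref{def:eq} and $0<\e\le T-t$,
\begin{equation}\label{exp}
J(u+vI_{[t,t+\e]};t,X(t))-J(u;t,X(t))=2v\,\E_t\int_t^{t+\e}[f(s)-c(t)g(s)]\,ds+R,
\end{equation}
where $0\le R\le K\e v^2$.
\end{lemma}

\begin{proof}
The perturbation adds $vA(T)V$ to the terminal wealth, where
\[
V=\int_t^{t+\e}\sigma A^{-1}(dW+\theta\,ds),\qquad \E_tV^2\le K\e .
\]
So the left side of \eqref{exp} equals $2v\,\E_t[(X(T)-c(t))A(T)V]+R$, with $R=v^2\Var_t[A(T)V]$. By the It\^o isometry and the tower property,
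\[
\E_t[M(T)V]=\E_t\int_t^{t+\e}f\,ds,\qquad \E_t[N(T)V]=\E_t\int_t^{t+\e}g\,ds .
\]
Since $M(T)=A(T)X(T)$ and $N(T)=A(T)$, this is \eqref{exp}.
\end{proof}

We recall Lebesgue's differentiation theorem for Bochner integrals \cite[Chapter II, \S2]{DU}. If $F$ is a Bochner integrable function from $[0,T]$ to a Banach space, then $\e^{-1}\int_t^{t+\e}F\,ds\to F(t)$ in norm as $\e\downarrow0$, for almost every $t$.

\begin{theorem}\label{thm:foc}
If $u$ is an open-loop equilibrium, then $f=cg$ holds $dt\times d\mathbb P$-a.e., and
\begin{equation}\label{foc}
dY=\lambda(c-Y)(dW-\nu\,dt).
\end{equation}
\end{theorem}

\begin{proof}
Regard $f$ and $g$ as functions with values in $L^2(\Omega)$, and fix a time $t$ at which the differentiation theorem holds for both. Since $\E_t$ is a contraction of $L^2(\Omega)$,
\[
\frac1\e\E_t\int_t^{t+\e}f\,ds\to f(t),\qquad \frac1\e\E_t\int_t^{t+\e}g\,ds\to g(t)
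\]
in $L^2(\Omega)$, hence a.s. along some sequence $\e_n\downarrow0$. By \eqref{eq} and \eqref{exp}, almost surely
\[
2v[f(t)-c(t)g(t)]+Kv^2\ge0\quad\text{for all rational }v .
\]
Letting $v\to0$ from both sides gives $f(t)=c(t)g(t)$. Hence $\mu/N=\lambda c-\theta Y$ a.e. Substituting this in It\^o's formula $dY=(\mu/N-\nu Y)(dW-\nu\,dt)$ gives \eqref{foc}.
\end{proof}

The processes $m$ and $Y$ depend linearly on $X$. Subtracting two copies of \eqref{foc} therefore gives the following.

\begin{corollary}\label{cor:diff}
Let $X$ be the difference of two equilibrium wealth processes, whose initial values may differ. Let $m,Y$ be attached to $X$, and put $D=Y-m$. Then $D(T)=0$ and
\begin{align}
dY&=\lambda(kX-D)(dW-\nu\,dt),\label{dY}\\
dD&=\nu\lambda(D-kX)\,dt+d(\text{local martingale}).\label{dD}
\end{align}
\end{corollary}

\begin{remark}\label{rem:foc}
The identity $f=cg$ is a form of the necessary condition in \cite[Theorem 3.2]{Wang} and, for deterministic $r$, of that in \cite[Theorem 3.5]{HJZ17}. The use of Lebesgue differentiation for this purpose comes from \cite{HJZ17}, and the passage to a subsequence from \cite{Wang}. Our derivation is shorter because the terminal perturbation is explicit, and because the second-order term $R$ only has to be bounded.
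\end{remark}

\section{Uniqueness of equilibrium strategies}

We now introduce the condition on the market.

\medskip
(H) \quad $\gamma_2\,\nu\,(\theta+\nu)=0$, \quad $dt\times d\mathbb P$-a.e.

\begin{theorem}\label{thm:main}
Under (H0) and (H), there is at most one open-loop equilibrium for each $x\in\R$.
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:sign}
Let $X$ be a wealth process whose conditional mean $m(t)=\E_t[X(T)]$ satisfies $dm=\kappa X\,dW$, where $\kappa$ is bounded and $\kappa\theta\ge0$. If $X(0)=0$, then $X\equiv0$.
\end{lemma}

\begin{proof}
Let $\Q$ be the risk-neutral measure, under which $W^\Q=W+\int_0^\cdot\theta\,ds$ is a Brownian motion. Its density is square integrable, so $X/A$ is a $\Q$-martingale. Put $L=e^{T\|r\|_\infty}$ and $K_0=L^2e^{T\|\theta\|_\infty^2}$. Bayes' rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{back}
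|X(t)|\le L\,\E^\Q_t|X(s)|,\qquad X(t)^2\le K_0\,\E_t[X(s)^2],\qquad t\le s .
\end{equation}
Call a time $s$ \emph{good} if $|X|\le C|m|$ on $[s,T]$ for some constant $C$. The time $T$ is good, because $X(T)=m(T)$.

Let $s$ be good. On $[s,T]$ we have $dm=\zeta m\,dW$ with the bounded process $\zeta=\kappa(X/m)I_{\{m\ne0\}}$. Hence
\[
m(t)=m(s)\exp\Big(\int_s^t\zeta\,dW^\Q-\frac12\int_s^t\zeta^2d\tau-\int_s^t\zeta\theta\,d\tau\Big),\qquad t\in[s,T].
\]
So $m$ keeps the sign ($+$, $-$ or $0$) of $m(s)$ on $[s,T]$. The same is true of $X(t)=A(t)\E^\Q_t[m(T)/A(T)]$. It follows that $\zeta\theta\ge0$, and so $\E_s^\Q|m(T)|\le|m(s)|$. By \eqref{back},
\[
|X(s)|\le L|m(s)| ,
\]
a bound that does not involve $C$.

Fix $h>0$ with $h\|\kappa\|_\infty^2K_0L^2\le\frac12$, and let $(s-h)^+\le t\le s$. By \eqref{back} and the last bound, $X(\tau)^2\le K_0L^2\,\E_\tau[m(s)^2]$ for all $\tau\le s$. Therefore
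\[
\E_t[m(s)^2]=m(t)^2+\E_t\int_t^s\kappa^2X^2d\tau\le m(t)^2+\tfrac12\E_t[m(s)^2].
\]
Thus $\E_t[m(s)^2]\le 2m(t)^2$, and $X(t)^2\le2K_0L^2m(t)^2$. By continuity of paths, $(s-h)^+$ is good.

After finitely many steps, $0$ is good. We saw above that $X$ then has constant sign on $[0,T]$, and $X(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u,u'$ be equilibria for the same $x$. Let $X$ be the difference of their wealth processes, so that $X(0)=0$. By (H), the drift in \eqref{dD} is $\nu\lambda D$. Hence
\[
e^{-\int_0^t\nu\lambda\,ds}D(t)
\]
is a local martingale. The exponential factor is bounded, because
\[
\nu\lambda=\Big(\nu+\frac\theta2\Big)^2-\frac{\theta^2}4\ge-\frac{\|\theta\|_\infty^2}4 .
\]
Also $|D(t)|\le K\E_t|X(T)|$, so $\sup_t|D(t)|$ is integrable by Doob's inequality. The local martingale is thus a martingale. It vanishes at $T$, so $D\equiv0$.

Now $Y=m$, and \eqref{dY} together with (H) gives $dm=\kappa X\,dW$ with $\kappa=k\lambda$. Where $\kappa\ne0$, (H) forces $\nu=0$, and then $\kappa=k\theta$. So $\kappa$ is bounded and $\kappa\theta\ge0$. Lemma \ref{lem:sign} gives $X\equiv0$. The diffusion coefficient $\sigma(u-u')$ of $X$ then vanishes, and $u=u'$ a.e.
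\end{proof}

We turn to the theorem of \cite{Wang}. Its hypotheses concern a pair $(\Theta,\varphi)$ and the BSDEs
\begin{equation}\label{P}
\left\{\begin{aligned}
dP_1&=-[2rP_1+(\beta P_1+\sigma\Lambda_1)\Theta]\,dt+\Lambda_1dW,&P_1(T)&=2,\\
dP_2&=-rP_2\,dt+\Lambda_2dW,&P_2(T)&=-2,\\
dP_3&=-[rP_3+(\beta P_3+\sigma\Lambda_3)\Theta]\,dt+\Lambda_3dW,&P_3(T)&=1.
\end{aligned}\right.
\end{equation}

(H1) For some $p>2$, $\E(\int_0^T\Theta^2dt)^{p/2}<\infty$. Also $\varphi\in L^2_\F$, and $u^x\in L^2_\F$ for every $x$.

\medskip
(H2) System \eqref{P} has a solution with each $P_i$ bounded and $\E(\int_0^T\Lambda_i^2dt)^{p/2}<\infty$, for some $p>2$. Two further linear BSDEs, with free terms proportional to $\varphi$ and terminal values $0$ and $-\gamma_1$, have $L^{p'}$ solutions for some $p'\in(1,2)$.

\medskip
(H3) $P_1+P_2P_3=0$ and $\Lambda_1+P_3\Lambda_2+P_2\Lambda_3=0$. Moreover, $\sigma^2P_1$ is bounded below by a positive constant and $\int_0^\cdot\Lambda_1dW$ is a BMO martingale.

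\medskip
Of all this we use only \eqref{P}, the boundedness of $P_1,P_2,P_3$, and the identity $P_1+P_2P_3=0$.

\begin{theorem}[{Wang \cite[Theorem 4.1]{Wang}}]\label{thm:wang}
Assume (H0), and let $(\Theta,\varphi)$ be an open-loop equilibrium operator satisfying (H1)--(H3). Then, for every $x\in\R$, $u^x=\Theta X^x+\varphi$ is the only open-loop equilibrium for $x$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to check (H). Apply Corollary \ref{cor:diff} to $X=X^1-X^0$. This process solves
\[
dX=(r+\beta\Theta)X\,dt+\sigma\Theta X\,dW,\qquad X(0)=1,
\]
so it is strictly positive. By \eqref{P} and It\^o's formula, $AP_1X$, $AP_2$ and $P_3X$ have zero drift. They are dominated by $K(1+\sup_t X(t))$, so they are martingales. Their terminal values identify them:
\[
AP_1X=2M,\qquad AP_2=-2N,\qquad P_3X=m .
\]
The identity $P_1+P_2P_3=0$ now reads $M=Nm$, that is, $D\equiv0$. The drift in \eqref{dD} must then vanish, so $k\nu\lambda X=0$ a.e. Since $X>0$, (H) holds.
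\end{proof}

\begin{remark}\label{rem:reading}
The statement in \cite{Wang} calls $\Theta X+\varphi$ an equilibrium control, without specifying the initial wealth. Its proof applies \cite[Theorem 3.1]{Wang}, which assumes an equilibrium operator, and we have made this assumption explicit. When $\gamma_2=0$ or $r$ is deterministic, the distinction is immaterial by Theorem \ref{thm:main}. In general, an equilibrium for a single $x$ is not enough, as Example \ref{ex} shows.
\end{remark}

\begin{remark}\label{rem:credit}
Comparing the initial values $1$ and $0$ is a device from the proof of \cite[Theorem 3.1]{Wang}. The step $D\equiv0$ also has a counterpart in that paper: the process called $\mathbb Y'$ there corresponds to $2ND/A$, and its vanishing is deduced from \cite{BrC}. Dividing by $N$ is what makes the integrating factor available. The proof of Lemma \ref{lem:sign} combines a small-time estimate with an a priori bound, a scheme familiar from forward-backward equations \cite{Del,MWZZ}. We apply it to the given solution, so no decoupling field has to be constructed.
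\end{remark}

\subsection{The case of constant risk aversion}

If $\gamma_2=0$, then (H) holds for every $r$.

\begin{corollary}
Under (H0) and $\gamma_2=0$, there is at most one open-loop equilibrium for each $x$.
\end{corollary}

In this case even Lemma \ref{lem:sign} is unnecessary. Once $D\equiv0$, equation \eqref{dY} says that the two terminal wealths differ by a constant. They have the same initial price, so the constant is zero. In particular, the equilibrium constructed in \cite{WW} and discussed in \cite[Subsection 4.1]{Wang} is the only one.

\subsection{The case of state-dependent risk aversion}

If $r$ is deterministic, then $\nu=0$ and (H) holds again.

\begin{corollary}
Under (H0), with $r$ deterministic and $\gamma_1,\gamma_2\ge0$, there is at most one open-loop equilibrium for each $x$.
\end{corollary}

This recovers \cite[Subsection 4.2]{Wang} and, for one stock, the uniqueness assertion of \cite[Theorem 5.1]{HJZ17}. The case of random $r$ and $\gamma_2>0$ is left open in \cite[Section 5]{Wang}. The next example shows that (H0) alone does not give uniqueness there, and it justifies Remark \ref{rem:reading}. Its rate is nonnegative and vanishes on an interval, which (H0) permits.

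\begin{example}\label{ex}
Take $T=2$, $\sigma=1$, $\gamma_1=0$ and $k=1000$. We construct two equilibria for $x=0$.

\smallskip
\emph{The market.} For $z\in(14,16)$, to be chosen below, let $B$ be the process $z+\int_0^t(1-s)^{-1}dW$, stopped when it leaves $(14,16)$. It stops before time $1$, so $\alpha=B(1)\in\{14,16\}$. Put $q(\alpha)=k/(\alpha\cot\alpha-1)$. Since $14\cot14\approx1.93$ and $16\cot16\approx53.2$, we have $q(\alpha)>\alpha$.

On $[0,1)$ let $r=\theta=0$. On $[1,2]$ let $r=\ln\alpha$, and let $\theta>0$ be determined by
\[
\alpha+k\theta^2(\alpha-1)/\ln\alpha=q(\alpha).
\]
Then (H0) holds, $A(T)=\alpha$ and $N=B$. The solution of $\dot G=-rG-k\theta^2$ on $[1,2]$ with $G(2)=1$ satisfies $G\ge1$ and $G(1)=q(\alpha)$.

In this market the condition $f=cg$ is also sufficient for equilibrium. Indeed, it bounds \eqref{exp} from below by $2v\,\E_t\int_t^{t+\e}[c(s)-c(t)]g(s)\,ds$. This is $o(\e)$ a.s., because $g$ is bounded on a right neighbourhood of each $t$, and $c$ is continuous with $\E\sup|c|<\infty$. In particular, $u=0$ is an equilibrium for $x=0$.

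\smallskip
\emph{A second equilibrium.} Let $\Gamma=e^{\langle B\rangle/2}$. By a time change, $\langle B\rangle(1)$ is the exit time of a Brownian motion from an interval of length $2$. Such a time has exponential moments of every order below $\pi^2/8$, and $\pi^2/8>1$. Hence $\Gamma(1)\in L^2$, and $\Gamma\sin B$, $\Gamma\cos B$ are square integrable martingales.

Let $\psi$ be the linear combination of $\sin$ and $\cos$ with $\psi(a)=\sin a/(a\,q(a))$ for $a=14,16$. Since $\sin14>0>\sin16$, we can choose $z$ with $\psi(z)=0$. On $[0,1]$, the martingale $X=\Gamma\psi(B)$ is a nonzero wealth process with $X(0)=0$. Continue it on $[1,2]$ by the feedback $u=k\theta X/G$.

On $[1,2]$ we have $d(GX)=k\theta X\,dW$. So $m=GX$, $M=\alpha m$ and $\mu=\alpha k\theta X$. As $\nu=0$ there, $f=cg$ holds. At time $1$,
\[
M(1)=\alpha q(\alpha)X(1)=\Gamma(1)\sin\alpha,\qquad c(1)=(q(\alpha)+k)X(1)=\Gamma(1)\cos\alpha .
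\]
On $[0,1]$ both $M$ and $c=m+kX$ are martingales, so $M=\Gamma\sin B$ and $c=\Gamma\cos B$. Thus $dM=c\,dN$, which is $f=cg$ because $\theta=0$. We have obtained a nonzero equilibrium for $x=0$.

\smallskip
\emph{The zero equilibrium satisfies (H1)--(H3).} Take $\Theta=-\nu N/(30-B)$ and $\varphi=0$, so that $u^0=0$. Then $X^x=x\Pi/\Pi(0)$, where $\Pi=A(30-B)/224$ and $\Pi(T)=1$. Set
\[
P_3=1/\Pi,\qquad P_2=-2N/A,\qquad P_1=-P_2P_3 .
\]
The processes $AP_1\Pi$, $AP_2$ and $P_3\Pi$ are martingales, so It\^o's formula gives \eqref{P}. Each $|P_i|$ lies between positive constants. The processes $\Theta$ and $\Lambda_i$ are bounded multiples of $\nu N$, the integrand of the bounded martingale $N$, which gives the moment and BMO conditions. The identity for the $\Lambda_i$ follows from $P_1+P_2P_3=0$. The two further BSDEs in (H2) have the zero solution, since $\varphi=0$ and $\gamma_1=0$.
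\end{example}

\section{Concluding remarks}

Wang's uniqueness theorem follows from the scalar equation \eqref{foc}, the bound $\nu(\theta+\nu)\ge-\theta^2/4$, and preservation of sign. The Riccati-type hypotheses of \cite{Wang} enter only to imply (H). For a random rate with state-dependent risk aversion, Example \ref{ex} shows that some condition beyond (H0) is needed. We do not claim that (H) is necessary, and we have not studied existence in that setting.

\begin{thebibliography}{99}

\bibitem{BC} S. Basak and G. Chabakauri, Dynamic mean-variance asset allocation, \emph{Rev. Financ. Stud.} 23 (2010), 2970--3016.

\bibitem{BMZ} T. Bj\"ork, A. Murgoci and X. Y. Zhou, Mean-variance portfolio optimization with state-dependent risk aversion, \emph{Math. Finance} 24 (2014), 1--24.

\bibitem{BrC} P. Briand and F. Confortola, BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces, \emph{Stochastic Process. Appl.} 118 (2008), 818--838.

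\bibitem{Del} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.

\bibitem{DU} J. Diestel and J. J. Uhl, \emph{Vector Measures}, American Mathematical Society, 1977.

\bibitem{HHL} Y. Hu, J. Huang and X. Li, Equilibrium for time-inconsistent stochastic linear-quadratic control under constraint, arXiv:1703.09415.

\bibitem{HJZ12} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012), 1548--1572.

\bibitem{HJZ17} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, \emph{SIAM J. Control Optim.} 55 (2017), 1261--1279. Numbering follows arXiv:1504.01152.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.

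\bibitem{Wang} T. Wang, Uniqueness of equilibrium strategies in dynamic mean-variance problems with random coefficients, arXiv:1802.01078.

\bibitem{WangLQ} T. Wang, Characterizations of equilibrium controls in time inconsistent mean-field stochastic linear quadratic problems. I, arXiv:1802.01080.

\bibitem{WW} J. Wei and T. Wang, Time-consistent mean-variance asset-liability management with random coefficients, \emph{Insurance Math. Econom.} 77 (2017), 84--96.

\end{thebibliography}

\end{document}
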